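# Historical mechanisms identify causal structure on functional data under arbitrary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Curves recorded over time are increasingly treated as the nodes of a causal graph. Existing guarantees for recovering such a graph rely on faithfulness, on restrictions such as non-Gaussianity or ordered variances, or on noise with independent increments. We show that none of these is needed when the mechanisms are *historical*, meaning that they respond to the past in a Lipschitz way and put vanishing weight on the present. For acyclic systems with arbitrary, possibly non-additive noise, the observed law determines a unique causal partial order. For nonlinear additive noise systems with arbitrary feedback, independent noises of full support suffice to determine the causal graph and every interventional distribution. These results cover linear Gaussian models, as well as analytic curves on which Granger causality and transfer entropy vanish. They yield a consistent graph estimator that uses only a kernel measure of joint independence. We also find the sharp stability rate: with mechanisms of gain $L$, the largest dependence that can be explained in both directions to accuracy $\varepsilon$ is $(1+o(1))L/\log(1/\varepsilon)$.

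## 1 Introduction

A causal graph can be estimated from observations only if their distribution determines it. For scalar variables it generally does not. Conditional independences reveal at most a Markov equivalence class, and only under faithfulness (Spirtes et al., 2000). Structural equations orient more edges, at the price of assumptions such as non-Gaussian noise or nonlinear mechanisms (Shimizu et al., 2006; Peters et al., 2014).

Laumann et al. (2023) carried both approaches over to functional data, where each variable is a random curve. Their regression-based method orients simulated edges very accurately, and they motivate it by the identifiability of nonlinear additive noise models. Their main simulations, however, use the historical functional linear model (HFLM) with Gaussian inputs and noise. This model is linear in the parent curves, which is the case that the nonlinear theory leaves out. Something else must be orienting the edges.

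The natural candidate is time. In discrete time, lagged effects can be oriented by induction over the time steps. Continuous time has no first step, and there the corresponding statement is false. Compare

$$Y(t)=\int_0^tX(s)\,ds+U(t)\qquad\text{with}\qquad Y(t)=\frac1t\int_0^tX(s)\,ds+U(t),$$

where $U$ is independent of $X$. Both mechanisms use only the past. For suitable Gaussian curves, the second model also holds with $X$ and $Y$ exchanged (Section 4.3). The first can never be reversed if $X$ is random. This remains so for analytic curves, where the past of $Y$ predicts its future perfectly and Granger causality detects nothing. We isolate the property that separates the two models and show that it identifies entire causal systems.

Our method is spectral. Conditioning on one curve and then on the other is a self-adjoint operation. If both conditional laws are historical, its powers contract Lipschitz functions faster than any exponential, and self-adjointness then forces independence. To handle feedback, we combine this fact with a gluing argument that reproduces any intervention by an adapted choice of noise.

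Section 2 reviews earlier work, Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the appendices.

The main contribution is the identifiability theory in Theorems 1–3, which covers acyclic systems with general noise and cyclic systems with additive noise. Three further results follow from it:

- The interaction graph of a nonlinear differential system is identifiable under unknown independent forcing of any law with full support (Proposition 4).
- A variant of the regression-based method of Laumann et al. controls false edges at every sample size and is strongly consistent, also under feedback (Theorem 5).
- Causal direction is logarithmically stable, with an exact leading constant. Under measurement error, orienting a weak edge can require exponentially many curves (Theorem 6).

## 2 Background and Related Work

### 2.1 Functional Data Analysis

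We observe $X=(X_1,\dots,X_d)$ with $X_i\in E_i=C([0,1];\mathbb R^{p_i})$. Write $E_I=\prod_{i\in I}E_i$ and $E=E_{\{1,\dots,d\}}$. The HFLM of Malfait and Ramsay (2003), in the multivariate form used by Laumann et al., is

$$X_i(t)=\sum_{j\ne i}\int_0^t\beta_{ij}(s,t)X_j(s)\,ds+U_i(t).\tag{1}$$

On $E_I$ we use the weighted norms of Bielecki (1956),

$$\|x\|_\lambda=\sum_{i\in I}\sup_{t}e^{-\lambda t}|x_i(t)|,\qquad \lambda\ge0.$$

With $\|x\|=\|x\|_0$, they satisfy

$$\|x\|_\lambda\le\|x\|\le e^\lambda\|x\|_\lambda.\tag{2}$$

### 2.2 Kernel Independence Tests

Equip each $E_i$ with the kernel $\exp(-\|x-y\|_{L^2}^2/2\sigma^2)$, for a fixed $\sigma>0$, and $E$ with the product kernel. For a law $Q$ on $E$ with marginals $Q_i$, put

$$D(Q)=\|m(Q)-m(Q_1)\otimes\cdots\otimes m(Q_d)\|,$$

where $m$ is the kernel mean embedding. Then $D^2$ is the $d$-HSIC of Pfister et al. (2018). The Gaussian kernel on a real separable Hilbert space is characteristic (Wynne and Duncan, 2022), so $D(Q)=0$ exactly when $Q$ is a product law. Since the kernel is bounded and continuous, $D$ is continuous under weak convergence.

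### 2.3 Causal Structure Learning

One line of work treats curves as Hilbert space elements and does not use the order of time. It obtains identifiability from nonlinearity with Gaussian noise (Lee and Li, 2022), from non-Gaussianity (Zhou et al., 2023; Yang et al., 2024), or from an ordering of conditional covariances (Li and Tan, 2026). Roy et al. (2023) allow cycles in a linear non-Gaussian model with finitely many basis coefficients.

A second line uses time but prescribes the noise. Interventional laws are identifiable for Lévy-driven equations (Sokol and Hansen, 2014), and drifts are identifiable for Brownian delay equations (Boussard et al., 2026). Hayden et al. (2017) treat linear time-invariant minimum-phase networks. For Brownian equations, Manten et al. (2025) recover acyclic graphs under faithfulness, and show that their conditional independences cannot recover all cyclic graphs. Kempf et al. (2026) describe Markov equivalence classes with cycles and hidden variables, and Boeken and Mooij (2026) develop Markov properties and do-calculus. Some of these papers allow hidden variables, or multiplicative noise together with feedback, which we do not. To our knowledge, no earlier result identifies these graphs while leaving the noise laws free.

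The discrete-time counterpart of Theorem 1 follows from the conservation law for directed information (Massey and Massey, 2005). Our proof uses a known principle: a Lipschitz contraction bound for a reversible Markov operator also bounds its $L^2$ spectrum (Ollivier, 2009; Hairer et al., 2014; compare Lax, 1954). The link between alternating conditioning and maximal correlation appears in Liu et al. (1994). Our gluing argument is related to the concatenation of bicausal transports (Backhoff et al., 2017), and Theorem 6 adapts the logarithmic convexity method (Agmon and Nirenberg, 1963).

## 3 Methods

For a map $F$ between path spaces, let $\ell_\lambda(F)$ be its Lipschitz constant with $\|\cdot\|_\lambda$ on both sides. For a real function $f$, write $\mathrm{Lip}_\lambda(f)$. For a Markov kernel $K$, put $Kf(x)=\int f(y)K(x,dy)$, and let $\ell_\lambda(K)$ be the least constant such that

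$$\mathrm{Lip}_\lambda(Kf)\le\ell_\lambda(K)\,\mathrm{Lip}_\lambda(f)$$

for all bounded Lipschitz $f$.

**Definition.** A map or kernel is *historical* if $\ell_\lambda\to0$ as $\lambda\to\infty$.

The basic example is a curve-valued map with

$$|F(x)(t)-F(y)(t)|\le\int_0^t\kappa(t-s)\sup_{r\le s}|x(r)-y(r)|\,ds\tag{3}$$

for an integrable $\kappa\ge0$. Then $\ell_\lambda(F)\le\int_0^1\kappa(s)e^{-\lambda s}ds\to0$. If $\kappa\le L$, the bound is at most $L/\lambda$.

If $K(x,\cdot)$ is the law of $\Psi(x,U)$ and $\mathbb E\|\Psi(x,U)-\Psi(y,U)\|_\lambda\le\ell\|x-y\|_\lambda$, then $\ell_\lambda(K)\le\ell$. In particular, for historical $F$, the law of $F(x)+U$ is a historical kernel for every law of $U$.

### 3.1 Causal direction between two curves

Let $\rho(X,Y)$ be the maximal correlation, the supremum of $\mathrm{Cov}(f(X),g(Y))$ over functions of variance at most one. It vanishes exactly under independence.

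**Theorem 1.** *Let $K$ and $K'$ be versions of the conditional laws of $Y$ given $X$ and of $X$ given $Y$. For every $\lambda$ at which both constants are finite,*

$$\rho(X,Y)^2\le\ell_\lambda(K)\,\ell_\lambda(K').$$

*In particular, if $K$ is historical and $\limsup_{\lambda\to\infty}\ell_\lambda(K')<\infty$, then $X$ and $Y$ are independent.*

*Proof.* See Appendix B.

Thus a historical dependence has no historical explanation in the reverse direction, even if that explanation may add a Lipschitz instantaneous effect. No densities or moments are required.

### 3.2 Acyclic systems

A *historical network* consists of a directed acyclic graph (DAG) and historical kernels $K_i$. Its law is $P=\prod_iK_i(x_{\mathrm{pa}(i)},dx_i)$, and root nodes have arbitrary laws. An ordering of the nodes is *admissible* for $P$ if the conditional law of each node given its predecessors has a historical version. Every topological ordering of a historical network is admissible.

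The intervention $\mathrm{do}(X_I=x_I)$ removes the mechanisms of the nodes in $I$ and substitutes $x_I$ in the others. Suppose that $\mathcal S=\operatorname{supp}P$ is a product $\prod_i\mathcal S_i$. The *causal graph* then contains $j\to i$, for $j\ne i$, if the law of $X_i$ under $\mathrm{do}(X_{-i}=x_{-i})$ differs at two points of $\mathcal S_{-i}$ that differ only in $x_j$.

**Theorem 2.** *Let $P$ be the law of a historical network.*

*(a) If $K_i$ and $K_i'$ are the historical kernels of node $i$ in two admissible orderings, then $K_i(X,\cdot)=K_i'(X,\cdot)$ almost surely.*

*(b) There is a unique partial order whose linear extensions are exactly the admissible orderings.*

*(c) If $\mathcal S$ is a product, all historical networks with law $P$ have the same law under every intervention with $x_I\in\mathcal S_I$. Their common causal graph is the unique minimal DAG that carries such a network.*

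*Proof.* See Appendix C.

Parts (a) and (b) allow deterministic relations and finite basis expansions. All three parts allow effects that cancel along different paths.

### 3.3 Systems with feedback

A *historical additive noise model* is a system

$$X_i=F_i(X)+U_i,\qquad i=1,\dots,d,\tag{4}$$

where $F:E\to E$ is historical and the $U_i$ are independent, with arbitrary laws $\mu_i$. Each $F_i$ may depend on every curve, including $X_i$. By Lemma A.1, the system and all its interventions have unique solutions, and $F(x)(0)$ is constant. We absorb this constant into the noise, so that $F(x)(0)=0$.

The law $P$ of $X$ is *nondegenerate* if

$$\operatorname{supp}P=\mathcal S:=\{x\in E:\ x(0)\in\operatorname{supp}X(0)\}.$$

This holds exactly when each noise law has the same property, and $\mathcal S$ is then a product (Appendix D). Examples are fractional Brownian motion of any index, squared-exponential Gaussian processes, and the sum of either with any independent continuous process.

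**Theorem 3.** *Two historical additive noise models with the same nondegenerate law have the same law under $\mathrm{do}(X_I=x_I)$, for every $I$ and every $x_I\in\mathcal S_I$. In particular, they have the same causal graph.*

*Proof.* See Appendix D.

Let $G_F$ contain $j\to i$, for $j\ne i$, when $F_i$ depends on $x_j$. The causal graph is a subgraph of $G_F$. The next result gives the converse in the usual model classes.

**Proposition 4.** *Let the law of (4) be nondegenerate, and suppose that $F_i$, restricted to $\mathcal S$, depends on $x_j$, where $j\ne i$. Then $j\to i$ is a causal edge in each of the following cases:*

*(a) $F_i$ does not depend on $x_i$;*

*(b) $U_i$ is Gaussian;*

*(c) the curves are scalar and $F_i(x)(t)=\int_0^tb_i(s,x(s))\,ds$, where $b_i$ is continuous and has bounded continuous derivatives in the state.*

*Proof.* See Appendix E.

Restricting to $\mathcal S$ loses no dependence for an HFLM, in case (c), or when $\mathcal S=E$. For example, consider

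$$dX_i=b_i(t,X)\,dt+dU_i,$$

with drifts as in (c). The law of $X$ determines which off-diagonal derivatives $\partial_jb_i$ vanish identically, whatever the independent nondegenerate forcings $U_i$ are.

### 3.4 Regression-based causal structure learning

Let $\mathcal F$ be a class of historical maps that is sequentially compact under pointwise convergence and satisfies $\sup_{F\in\mathcal F}\ell_0(F)<\infty$. By the Arzelà–Ascoli theorem, one such class consists of all maps

$$F_i(x)(t)=\int_0^tb_i(s,t,x(s))\,ds$$

with $|b_i(0,0,0)|\le L$, where $b_i(s,t,z)$ is $L$-Lipschitz in $z$ and $L(1+|z|)$-Lipschitz in $(s,t)$. Let $\mathcal F_{ij}\subseteq\mathcal F$ contain the maps whose $i$th component does not depend on $x_j$.

> **Algorithm 1: Edge selection by joint independence of residuals**
>
> **Input:** i.i.d. samples $X^{(1)},\dots,X^{(n)}$, a class $\mathcal F$, a level $\alpha$.
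>
> 1. Set $\tau_n=(d+1)\big(1+\sqrt{2\log((d+1)/\alpha)}\big)/\sqrt n$.
> 2. For $H\in\mathcal F$, let $D_n(H)$ be the value of $D$ at the empirical law of the residuals $X^{(k)}-H(X^{(k)})$.
> 3. Return $\hat G_n=\{j\to i:\ j\ne i,\ \inf_{H\in\mathcal F_{ij}}D_n(H)>\tau_n\}$.

**Theorem 5.** *Suppose that the data follow (4) with $F\in\mathcal F$.*

*(a) For every $n$, $\mathbb P(\hat G_n\subseteq G_F)\ge1-\alpha$.*

*(b) If the law is nondegenerate and $\alpha=n^{-2}$, then almost surely, for all large $n$, $\hat G_n$ contains the causal graph and is contained in $G_F$.*

*Proof.* See Appendix F.

Recovery is therefore exact whenever the two graphs agree, as they do for (1) and for the differential systems above. The algorithm solves $d(d-1)$ optimisation problems and uses no conditional independence test.

### 3.5 Stability of the causal direction

Fix $L>0$ and consider two scalar curves. Let $\mathcal P_\to$ contain the laws with $\mathbb E\|X\|^2\le1$ and $\mathbb E\|Y\|^2\le1$ for which the law of $Y$ given $X$ has a version with $\ell_\lambda\le L/\lambda$ for all $\lambda>0$. Define $\mathcal P_\leftarrow$ by exchanging $X$ and $Y$.

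Two laws are *$\varepsilon$-close* if they have a coupling with $\mathbb E\|X-X'\|^2\le\varepsilon^2$ and $\mathbb E\|Y-Y'\|^2\le\varepsilon^2$. We measure dependence by

$$\Delta(P)=\sup\{\mathrm{Cov}_P(f(X),g(Y)):\ \mathrm{Lip}_0(f)\le1,\ \mathrm{Lip}_0(g)\le1\}.$$

**Theorem 6.** *(a) As $\varepsilon\to0$,*

$$\sup\{\Delta(P):\ P\in\mathcal P_\to\text{ is $\varepsilon$-close to some }Q\in\mathcal P_\leftarrow\}=\frac{(1+o(1))L}{\log(1/\varepsilon)}.$$

*Pairs of Gaussian HFLMs attain this rate and constant.*

*(b) Suppose that $n$ samples are drawn from one member of such a pair, and each curve is recorded at $N$ fixed times with independent $\mathcal N(0,s^2)$ errors. Any rule that finds the direction with both error probabilities at most $1/4$ needs*

$$nN\ge\tfrac12s^2\exp\big((2-o(1))L/\Delta(P)\big).$$

*Proof.* See Appendix G.

## 4 Examples

### 4.1 Models covered

The HFLM with continuous $\beta_{ij}$ satisfies (3). Suppose that $Y=F(X)+U$, with $F$ historical, $U$ independent of $X$, and $F(X)$ not almost surely constant. By Theorem 1, no historical map $H$ makes $X-H(Y)$ independent of $Y$. This supplies the population-level justification for the bivariate regression experiments of Laumann et al. Theorems 2 and 3 do the same for larger graphs.

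Theorem 2 also covers dependence through volatility. Let $dY=b(t,x,Y)\,dt+\sigma(t,x,Y)\,dW$, with bounded coefficients that are $L$-Lipschitz in the histories of $x$ and $Y$. Couple the solutions for inputs $x,\tilde x$ through the same $W$ and initial value, and put $Z=\|x-\tilde x\|_\lambda+\|Y-\tilde Y\|_\lambda$. The coefficients differ by at most $Le^{\lambda t}Z$. For $\lambda\ge1$, the Burkholder–Davis–Gundy inequality bounds the fourth moment of the weighted supremum of $Y-\tilde Y$ on each interval of length $1/\lambda$ by $C\lambda^{-2}\mathbb EZ^4$. Summing over the intervals gives $\mathbb E\|Y-\tilde Y\|_\lambda^4\le C'\lambda^{-1}\mathbb EZ^4$. Hence $\ell_\lambda=O(\lambda^{-1/4})$.

### 4.2 Orientation without Granger causality

Let $X(t)=\sum_{k\ge1}\xi_kt^k/k!$ with independent standard normal $\xi_k$. Let $U$ be an independent copy of $X$, and put $Y(t)=\int_0^tX(s)\,ds+U(t)$.

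Both curves are entire and start at zero, so the values or increments of either on any interval of positive length determine that whole curve. At every $t>0$, Granger causality and transfer entropy based on complete pasts therefore vanish in both directions. Neither curve is a function of the other, so $(X,Y)$ and $(Y,X)$ also satisfy the same conditional independences between such path segments.

The law is nevertheless nondegenerate, by the Weierstrass theorem. Theorem 3 identifies the edge $X\to Y$ and excludes feedback.

### 4.3 The assumptions cannot be dropped

*Temporal precedence alone is insufficient.* Let $(\xi_k,\zeta_k)$ be independent standard normal pairs with correlation $1/(k+1)$, and put

$$X(t)=\sum_{k\ge1}\xi_k\frac{t^k}{k!},\qquad Y(t)=\sum_{k\ge1}\zeta_k\frac{t^k}{k!}.$$

The running mean $Hx(t)=t^{-1}\int_0^tx(s)\,ds$ multiplies $t^k$ by $1/(k+1)$. Hence $Y-HX$ is independent of $X$, and $X-HY$ is independent of $Y$. This nondegenerate HFLM, with $\beta(s,t)=t^{-1}$, is reversible. In contrast, $\beta(s,t)=t^{-\gamma}$ has $\ell_\lambda\le\lambda^{\gamma-1}$ for every $0\le\gamma<1$, so our theorems apply to it.

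*Instantaneous effects need not be orientable.* For independent Brownian motions $X,W$ and $0<r<1$, the model $Y=rX+\sqrt{1-r^2}\,W$ is reversible. It attains equality in Theorem 1.

*Feedback requires a support condition.* Let $X_1=U_1$ and $X_2=\int_0^\cdot X_1$, with $U_2=0$. The same law arises from the equations $X_1=\int_0^\cdot X_2+U_1'$ and $X_2=\int_0^\cdot X_1$, with $U_1'$ defined as the residual. Only the second model has the edge $2\to1$.

## 5 Discussion and Conclusion

For curves indexed by time, a regularity property of the mechanisms can replace the usual assumptions on the noise. The resulting asymmetry survives on smooth curves where prediction-based notions vanish. This gives a precise answer to one part of a question of Laumann et al., who asked how functional causal discovery differs from approaches based on transfer entropy. Theorem 6 shows the cost: under measurement error, the direction of a weak edge can be identifiable and still be out of reach at practical sample sizes.

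We assume throughout that there are no hidden common causes and that mechanisms are globally Lipschitz. Algorithm 1 takes complete curves as input, and we make no claim about its computational cost. Whether Theorem 3 extends to general non-additive noise, as Theorem 2 does, remains open.

## References

- Agmon, S., Nirenberg, L. (1963). Properties of solutions of ordinary differential equations in Banach space. *Comm. Pure Appl. Math.* 16.
- Backhoff, J., Beiglböck, M., Lin, Y., Zalashko, A. (2017). Causal transport in discrete time and applications. *SIAM J. Optim.* 27.
- Bielecki, A. (1956). Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci.* 4.
- Boeken, P., Mooij, J. M. (2026). Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.
- Boussard, J., Debouchage, A., Saulus, T. (2026). Identifiability guarantees for drivers and dynamics of delayed physical systems. arXiv:2609.37944.
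- Hairer, M., Stuart, A. M., Vollmer, S. J. (2014). Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24.
- Hayden, D., Yuan, Y., Gonçalves, J. (2017). Network identifiability from intrinsic noise. arXiv:1310.0375.
- Kempf, S., Kilbertus, N., Manten, G. (2026). Markov-equivalent conditional independence graphs on path spaces. arXiv:2611.20877.
- Laumann, F., von Kügelgen, J., Park, J., Schölkopf, B., Barahona, M. (2023). Kernel-based independence tests for causal structure learning on functional data. arXiv:2311.08743.
- Lax, P. D. (1954). Symmetrizable linear transformations. *Comm. Pure Appl. Math.* 7.
- Lee, K.-Y., Li, L. (2022). Functional structural equation model. *J. R. Stat. Soc. B* 84.
- Li, K., Tan, R. (2026). Functional causal discovery via conditional covariance ordering. arXiv:2609.27256.
- Liu, J. S., Wong, W. H., Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.
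- Malfait, N., Ramsay, J. O. (2003). The historical functional linear model. *Canad. J. Statist.* 31.
- Manten, G., et al. (2025). Signature kernel conditional independence tests in causal discovery for stochastic processes. arXiv:2402.18477.
- Massey, J. L., Massey, P. C. (2005). Conservation of mutual and directed information. *Proc. IEEE ISIT*.
- Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256.
- Peters, J., Mooij, J. M., Janzing, D., Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- Pfister, N., Bühlmann, P., Schölkopf, B., Peters, J. (2018). Kernel-based tests for joint independence. *J. R. Stat. Soc. B* 80.
- Roy, S., Wong, R. K. W., Ni, Y. (2023). Directed cyclic graph for causal discovery from multivariate functional data. arXiv:2310.20537.
- Shimizu, S., Hoyer, P. O., Hyvärinen, A., Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
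- Sokol, A., Hansen, N. R. (2014). Causal interpretation of stochastic differential equations. arXiv:1304.0217.
- Spirtes, P., Glymour, C., Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Wynne, G., Duncan, A. B. (2022). A kernel two-sample test for functional data. *JMLR* 23.
- Yang, T.-L., Lee, K.-Y., Zhang, K., Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641.
- Zhou, F., et al. (2023). Functional Bayesian networks for discovering causality from multivariate functional data. arXiv:2210.12832.

## Appendix A: Properties of historical mechanisms

A map is *adapted* if its output on $[0,t]$ depends only on its input on $[0,t]$, for every $t$. Freezing inputs or discarding outputs keeps a map or kernel historical. By (2), historical maps are Lipschitz in $\|\cdot\|$, and historical kernels are weakly continuous.

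**Lemma A.1.**

*(i) A historical map $F$ is adapted, and $F(x)(0)$ does not depend on $x$.*

*(ii) On any $E_I$, the maps $\mathrm{id}+V$ with $V$ historical form a group $\Gamma$ of adapted homeomorphisms.*

*(iii) Draw $Y_1,\dots,Y_m$ in turn, each from a historical kernel of $x$ and the earlier draws. The kernel from $x$ to $(Y_1,\dots,Y_m)$ is historical.*

*Proof.* (i) If $x=y$ on $[0,t]$, then $\|x-y\|_\lambda\le e^{-\lambda t}\|x-y\|$. For $s\le t$ this gives

$$|F(x)(s)-F(y)(s)|\le\ell_\lambda(F)\|x-y\|\longrightarrow0.$$

At $s=0$ the same bound holds for all $x,y$.

(ii) Whenever $\ell_\lambda(V)<1$, the contraction principle shows that $T=\mathrm{id}+V$ is bijective, with $\ell_\lambda(T^{-1})\le(1-\ell_\lambda(V))^{-1}$. Thus $T^{-1}-\mathrm{id}=-V\circ T^{-1}$ is historical. If $W$ is also historical, so is $T\circ(\mathrm{id}+W)-\mathrm{id}=W+V\circ(\mathrm{id}+W)$.

(iii) Fix $\lambda$ and let $\ell$ bound the constants of the $m$ kernels. Suppose that a bounded function is $a$-Lipschitz in $x$ and $b$-Lipschitz in $(y_1,\dots,y_j)$. Integrating out $y_j$ changes these constants to at most $a+\ell b$ and $(1+\ell)b$. Starting from $(a,b)=(0,1)$, the final constant in $x$ is at most $(1+\ell)^m-1$, which tends to zero with $\ell$. ∎

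## Appendix B: Proof of Theorem 1

Put $q=\ell_\lambda(K)\ell_\lambda(K')$. We may assume $q<1$. Let $L_0^2$ be the centred subspace of $L^2(P_X)$. On it, $Mf=K(K'f)$ equals $A^*Af$, where $Af=\mathbb E[f(X)\mid Y]$. Thus $M$ is self-adjoint, $0\le M\le I$, and $\|M\|=\rho(X,Y)^2$.

Let $f\in L_0^2$ be bounded and Lipschitz. Let $h\in L_0^2$ be bounded and vanish outside a bounded set. Each of these two classes is dense in $L_0^2$. Since $\mathrm{Lip}_\lambda(M^nf)\le q^n\mathrm{Lip}_\lambda(f)$ and $h$ is centred,

$$|\langle h,M^nf\rangle|=\Big|\int h(x)\big(M^nf(x)-M^nf(0)\big)P_X(dx)\Big|\le C_{f,h}\,q^n.\tag{5}$$

Let $\Pi$ be the spectral measure of $M$, and let $\nu=\langle h,\Pi(\cdot)f\rangle$, a finite signed measure on $[0,1]$. For $|z|>1$,

$$G(z):=\int\frac{\nu(ds)}{z-s}=\sum_{n\ge0}\langle h,M^nf\rangle z^{-n-1}.$$

By (5), the series converges for $|z|>q$. By analytic continuation, it equals $G$ on the part of that region in the upper half-plane. Its coefficients are real, so $\operatorname{Im}G(s+iy)\to0$ as $y\downarrow0$, locally uniformly in $s>q$. Stieltjes inversion shows that $\nu$ vanishes on $(q,1]$.

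By density, $\Pi((q,1])=0$, and hence $\|M\|\le q$. The last claim follows by letting $\lambda\to\infty$. ∎

## Appendix C: Proof of Theorem 2

Let $\pi$ and $\sigma$ be admissible orderings, with kernels $K_j$ and $K_j'$.

**Deleting one node.** Let $i$ be last in $\pi$, and let $A$ and $B$ be its predecessors and successors in $\sigma$. For almost every $a$, consider the law of $(X_i,X_B)$ given $X_A=a$. Under this law, $X_i$ given $X_B$ has the historical kernel $K_i(a,\cdot)$. By Lemma A.1(iii), applied along $\sigma$, $X_B$ given $X_i$ also has a historical kernel. Theorem 1 gives

$$X_i\perp\!\!\!\perp X_B\mid X_A.\tag{6}$$

Hence $K_i(X_{-i},\cdot)=K_i'(X_A,\cdot)$ almost surely.

Now take $j\in B$, and let $C$ be its set of $\sigma$-predecessors other than $i$. By (6), $X_i$ given $X_C$ has law $K_i'(X_A,\cdot)$. The law of $X_j$ given $X_C$ is therefore

$$K_j''(x_C,\cdot)=\int K_j'(x_C,x_i,\cdot)\,K_i'(x_A,dx_i),$$

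which is historical by Lemma A.1(iii). Relation (6) also gives $X_j\perp\!\!\!\perp X_i\mid X_C$, so $K_j''(X,\cdot)=K_j'(X,\cdot)$ almost surely. Thus deleting $i$ from $\sigma$ gives an admissible ordering for $X_{-i}$, with almost surely unchanged kernels.

**(a)** This follows from the deletion step by induction on $d$.

**(b)** Call a set of nodes *initial* if it is an initial segment of some admissible ordering. Let $S$ be an initial segment of $\pi$. Repeated deletion shows that $\sigma|_S$ is admissible for $X_S$. So $\sigma|_S$ followed by $\pi|_{S^c}$ is admissible for $X$. If $S'$ is an initial segment of $\sigma$, it follows that $S\cap S'$ is initial.

Each node $j$ therefore lies in a smallest initial set $A_j$. By minimality, $j$ comes last within $A_j$ in every admissible ordering that begins with $A_j$. Define $i\preceq j$ to mean $i\in A_j$, or equivalently $A_i\subseteq A_j$. This is a partial order, since $A_i=A_j$ makes both $i$ and $j$ last. Every admissible ordering extends $\preceq$, because its segment ending at $j$ contains $A_j$.

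Conversely, an admissible ordering that begins with $A_j$ supplies a historical kernel $H_j(x_{A_j\setminus\{j\}},\cdot)$. By (a), $H_j=K_j$ almost surely. Hence

$$P=\prod_jH_j(x_{A_j\setminus\{j\}},dx_j).$$

In any linear extension of $\preceq$, this factorisation shows that $H_j$ is the conditional law of $X_j$ given its predecessors. So every linear extension is admissible. A finite partial order is determined by its linear extensions, which gives uniqueness.

**(c)** By (a) and weak continuity, the kernels of any two historical networks with law $P$ agree at every $x\in\mathcal S$. We have $K_i(x,\mathcal S_i)=1$ for almost every $x$, and hence for all $x\in\mathcal S$ by the portmanteau theorem. An intervention with $x_I\in\mathcal S_I$ therefore evaluates the kernels only on $\mathcal S$, and the two interventional laws agree.

The causal parents of $i$ are the coordinates on which $K_i|_{\mathcal S}$ depends. They are thus parents of $i$ in every historical network with law $P$. Since $\mathcal S$ is a product, freezing all other arguments at a point of $\mathcal S$ leaves $K_i|_{\mathcal S}$ unchanged. This gives a historical network on the causal graph itself. ∎

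## Appendix D: Proof of Theorem 3

In the next two lemmas, the indices 1 and 2 denote arbitrary blocks of curves.

**Lemma D.1.** *Let $T\in\Gamma$ and $(U_1',U_2')=T(U_1,U_2)$. If $U_1\perp\!\!\!\perp U_2$ and $U_1'\perp\!\!\!\perp U_2'$, then $U_1'\perp\!\!\!\perp U_2$ and $U_2'\perp\!\!\!\perp U_1$.*

*Proof.* Write $T=\mathrm{id}+V$ and $T^{-1}=\mathrm{id}+V'$. Given $U_2=v$, the variable $U_1'$ has the law of $U_1+V_1(U_1,v)$. Given $U_1'=u$, the variable $U_2$ has the law of $U_2'+V_2'(u,U_2')$. Both kernels are historical, so Theorem 1 applies. The second claim is symmetric. ∎

The next lemma passes from fixed inputs to feedback inputs.

**Lemma D.2.** *Let $\Phi_v(u)=u+V(u,v)$ with $V$ historical. Suppose that $\Phi_v$ maps the law $\mu$ to the law $\mu'$ for every path $v$ with $v(0)=c$. If $w$ is continuous and adapted, and $w(u)(0)=c$ for all $u$, then $u\mapsto\Phi_{w(u)}(u)$ also maps $\mu$ to $\mu'$.*

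*Proof.* Fix $N$ and put $t_k=k/N$. Let $w_N(u)$ be the piecewise linear path that equals $c$ at $t_0$ and $t_1$, and whose value at $t_{k+1}$, for $1\le k<N$, is $w(u)(t_k)$ rounded to the lattice of mesh $1/N$. For each $u$, $w_N(u)\to w(u)$ uniformly.

Let $w^k(u)$ be $w_N(u)$ held constant after $t_k$. For $k<N$, the pair $(w^k(u),w^{k+1}(u))$ takes countably many values and is a Borel function of $u|_{[0,t_k]}$. Consider one of its nonempty level sets,

$$B=\{u:\ w^k(u)=v,\ w^{k+1}(u)=v'\}.$$

Here $v=v'$ on $[0,t_k]$. The map $(u,v)\mapsto(\Phi_v(u),v)$ lies in $\Gamma$, so its inverse is adapted. Hence $\Phi_v^{-1}(z)$ and $\Phi_{v'}^{-1}(z)$ agree on $[0,t_k]$ for every $z$. Membership of $B$ depends only on that interval, so $\Phi_v(B)=\Phi_{v'}(B)$. For every Borel set $C$, therefore,

$$\mu(B\cap\Phi_v^{-1}C)=\mu'(\Phi_v(B)\cap C)=\mu'(\Phi_{v'}(B)\cap C)=\mu(B\cap\Phi_{v'}^{-1}C).$$

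Summing over the level sets shows that $\Phi_{w^k(u)}(u)$ and $\Phi_{w^{k+1}(u)}(u)$ have the same law under $\mu$. For $k=0$ the input is the constant path $c$, so this law is $\mu'$. Thus $\Phi_{w_N(u)}(u)$ has law $\mu'$. Let $N\to\infty$ and use the continuity of $V$. ∎

**Supports.** The map $R=\mathrm{id}-F$ is a homeomorphism that preserves initial values. It therefore maps $\mathcal S$ onto itself, and $P$ is nondegenerate exactly when $U=R(X)$ has support $\mathcal S$. By independence, this means that $\mathcal S=\prod_i\mathcal S_i$ with

$$\operatorname{supp}\mu_i=\mathcal S_i=\{u:\ u(0)\in\operatorname{supp}U_i(0)\}.$$

**Comparing the models.** Let $F'$ and $(\mu_i')$ define the second model, and put $R'=\mathrm{id}-F'$. For $X\sim P$, the variables $U=R(X)$ and $U'=R'(X)$ have the two noise laws. They are related by $T=R'\circ R^{-1}\in\Gamma$.

Fix $I$, let $J=I^c$, and put $\Phi_v(u)=T_J(u,v)$ for $u\in E_J$ and $v\in E_I$. Lemma D.1 gives $U_J'\perp\!\!\!\perp U_I$. So $\Phi_v$ maps $\mu_J$ to $\mu_J'$ for $\mu_I$-almost every $v$, and by continuity for every $v\in\mathcal S_I$.

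**Reproducing the intervention.** Fix $x_I\in\mathcal S_I$. Let $\xi(u)$ solve $\xi=F_J(\xi,x_I)+u$, so that $\xi(U_J)$ has the interventional law of the first model. Define

$$w(u)=x_I-F_I(\xi(u),x_I).$$

By Lemma A.1, $w$ is continuous and adapted. It starts at $c=x_I(0)$, and every path starting at $c$ lies in $\mathcal S_I$. By construction $R(\xi(u),x_I)=(u,w(u))$, so

$$\Phi_{w(u)}(u)=\xi(u)-F_J'(\xi(u),x_I).$$

By Lemma D.2, the right side has law $\mu_J'$ when $u\sim\mu_J$. Thus $\xi(U_J)$ solves the intervened equations of the second model, with noise of the correct law. That solution is unique, so the two interventional laws agree. ∎

## Appendix E: Proof of Proposition 4

**(a)** The interventional law of $X_i$ is that of $F_i(x_{-i})+U_i$, and no probability law is invariant under a nonzero translation.

**(b)** We first show that if $T=\mathrm{id}+V\in\Gamma$ preserves a Gaussian law $\mu$, then $V=0$ on $\operatorname{supp}\mu$. After conjugating by a translation, we may take $\mu$ centred. Let $U,\tilde U$ be independent with law $\mu$. Then $Z=(U+\tilde U)/\sqrt2$ and $\tilde Z=(U-\tilde U)/\sqrt2$ are independent with law $\mu$, and so are $T(Z)$ and $\tilde Z$. Rotating back shows that

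$$U'=U+V(Z)/\sqrt2\qquad\text{and}\qquad\tilde U'=\tilde U+V(Z)/\sqrt2$$

are independent. By Lemma D.1, $U'\perp\!\!\!\perp\tilde U$ and $\tilde U'\perp\!\!\!\perp U$. Hence $V(Z)(t)$ is uncorrelated with both $\tilde U(t)$ and $U(t)$, and so with $Z(t)$. All these variables are square integrable because $V$ is Lipschitz. It follows that

$$\mathbb E|Z(t)|^2=\mathbb E|T(Z)(t)|^2=\mathbb E|Z(t)|^2+\mathbb E|V(Z)(t)|^2,$$

which proves the claim.

Let $\Psi_x\in\Gamma$ send $u$ to the solution of $\xi=F_i(\xi,x_{-i})+u$. Suppose that $j\to i$ is not causal, and that $x,\tilde x\in\mathcal S$ differ only in coordinate $j$. Then $\Psi_{\tilde x}^{-1}\circ\Psi_x$ preserves $\mu_i$, so it is the identity on $\mathcal S_i$. Both maps send $\mathcal S_i$ onto itself, so their inverses agree there. This says that $F_i(\cdot,x_{-i})=F_i(\cdot,\tilde x_{-i})$ on $\mathcal S_i$, contrary to the hypothesis.

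**(c)** Choose $t_0\in(0,1)$ and $z$ with $\partial_jb_i(t_0,z)\ne0$, and choose $x\in\mathcal S$ with $x(t_0)=z$. Freeze all coordinates other than $i$ and $j$ at $x$, and write the drift as $b(t,y,v)$, where $y$ and $v$ are the values of coordinates $i$ and $j$. Let $g$ be a smooth bump at $(t_0,z_i)$ with the sign of $\partial_jb_i(t_0,z)$. If its support and height are small enough, then $g(0,\cdot)=0$ and

$$\tilde b(t,y):=b(t,y,x_j(t)+g(t,y))\ \ge\ b(t,y,x_j(t))=:b^0(t,y),$$

with strict inequality near $(t_0,z_i)$. Let $\tilde\xi$ and $\xi$ solve the equations with drifts $\tilde b$ and $b^0$ and the same noise $U_i$.

Suppose that $j\to i$ is not causal. Apply Lemma D.2 to the solution maps indexed by the input path of node $j$, with the feedback $w(t)=x_j(t)+g(t,\tilde\xi(t))$. These solution maps have the required form by Lemma A.1(ii). We conclude that $\tilde\xi$ and $\xi$ have the same law.

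However, $h=\tilde\xi-\xi$ satisfies $h(0)=0$ and

$$h'(t)=a(t)h(t)+(\tilde b-b^0)(t,\xi(t))$$

for a bounded function $a$. So $h(1)\ge0$, with strict inequality when $\xi(t_0)$ is near $z_i$. That event has positive probability, because $\xi$ has support $\mathcal S_i$. Two ordered real random variables with the same law are almost surely equal, a contradiction. ∎

## Appendix F: Proof of Theorem 5

**(a)** All feature vectors have norm one. An empirical mean embedding therefore has expected error at most $n^{-1/2}$, and changing one sample changes this error by at most $2/n$. Apply McDiarmid's inequality to the joint embedding of $U$ and to its $d$ marginal embeddings. With probability at least $1-\alpha$, all $d+1$ errors are at most $\tau_n/(d+1)$.

The law of $U$ is a product. Telescoping the tensor product thus gives $D_n(F)\le\tau_n$ on this event. If $j\to i$ is not in $G_F$, then $F\in\mathcal F_{ij}$, so this edge is not selected.

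**(b)** By (a) and the Borel–Cantelli lemma, $\hat G_n\subseteq G_F$ for all large $n$, almost surely. Also, $\tau_n\to0$, and the empirical law of $X$ converges weakly to $P$ almost surely. Fix an outcome where this convergence holds.

Suppose that $j\to i$ is omitted infinitely often. By compactness, along a subsequence there are $H_n\in\mathcal F_{ij}$ with $D_n(H_n)\to0$ that converge pointwise to some $H\in\mathcal F_{ij}$. The uniform Lipschitz bound gives $H_n(x_n)\to H(x)$ whenever $x_n\to x$. By the extended continuous mapping theorem, the empirical residual laws converge weakly to the law of $X-H(X)$.

Thus $D$ vanishes at this law, and the components of $X-H(X)$ are independent. So $H$ defines a historical additive noise model with law $P$ in which $j\to i$ is not causal. By Theorem 3, it is not causal in the true model either. ∎

## Appendix G: Proof of Theorem 6

**Upper bound.** Couple $(X,Y)\sim P$ and $(X',Y')\sim Q$ as in the definition of $\varepsilon$-closeness. Let $K$ be the forward kernel of $P$ and $K'$ the backward kernel of $Q$. Fix $\lambda>0$ and put

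$$\delta=L/\lambda,\qquad\theta=\varepsilon e^\lambda,\qquad\eta=\theta/\delta.$$

By truncation, it suffices to consider bounded $g$ with $\mathrm{Lip}_0(g)\le1$. Define $g_0=g$, $g_1=Kg_0$, $g_2=K'g_1$, and so on, alternating the kernels. By (2), $\mathrm{Lip}_0(g_k)\le e^\lambda\delta^k$.

For odd $k$, let $v_k$ and $\tilde v_k$ be the centred versions of $\delta^{-k}g_k(X)$ and $\delta^{-k}g_k(X')$. For even $k$, let them be the centred versions of $\delta^{-k}g_k(Y')$ and $\delta^{-k}g_k(Y)$. In $L^2$ of the coupling,

$$\|v_0\|_2\le1,\qquad\|v_k\|_2\le e^\lambda,\qquad\|v_k-\tilde v_k\|_2\le\theta.$$

Let $\Pi_k$ be conditional expectation given $X$ for odd $k$, and given $Y'$ for even $k$. Then $\Pi_kv_k=v_k$ and $\Pi_k\tilde v_{k-1}=\delta v_k$. Put $a_0=1$ and $a_k=\|v_k\|_2$ for $k\ge1$. Since $\Pi_{k+1}=\Pi_{k-1}$,

$$\begin{aligned}\delta a_k^2=\langle v_k,\tilde v_{k-1}\rangle&\le\langle\tilde v_k,v_{k-1}\rangle+\theta(a_k+a_{k-1})\\&=\delta\langle v_{k+1},v_{k-1}\rangle+\theta(a_k+a_{k-1}).\end{aligned}$$

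Hence

$$a_k^2\le a_{k+1}a_{k-1}+\eta(a_k+a_{k-1}),\qquad k\ge1.\tag{7}$$

Assume $\gamma:=2\sqrt\eta\le1$, and suppose that $a_1\ge1+2\gamma$. By (7), the ratios $r_k=a_k/a_{k-1}$ satisfy $r_{k+1}\ge r_k-\eta(a_{k-1}^{-1}+a_k^{-1})$. If $r_1,\dots,r_k\ge1+\gamma$, then

$$r_{k+1}\ge1+2\gamma-2\eta\sum_{j\ge0}(1+\gamma)^{-j}\ge1+2\gamma-\frac{4\eta}{\gamma}=1+\gamma.$$

By induction $a_k\ge(1+\gamma)^k$ for all $k$, contradicting $a_k\le e^\lambda$. So $a_1<1+4\sqrt\eta$.

If $\mathrm{Lip}_0(f)\le1$, then $\mathrm{Var}f(X)\le1$, and

$$\mathrm{Cov}(f(X),g(Y))=\mathrm{Cov}(f(X),g_1(X))\le\delta a_1\le\frac L\lambda(1+4\sqrt\eta).$$

Take $\lambda=\log(1/\varepsilon)-2\log\log(1/\varepsilon)$. Then $\eta\to0$, which gives the upper bound.

**Lower bound.** Now put $\lambda=\log(1/\varepsilon)$, $r=L/\lambda$, $c=(1+\varepsilon)^{-1}$ and $\varphi(t)=ce^{\lambda(t-1)}$, with $\varepsilon$ small enough that $r<1$. Let $(\xi,\zeta)$ be a standard normal pair with correlation $r$. Define

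$$X=\xi\varphi,\qquad Y(t)=L\int_0^tX(s)\,ds+(\zeta-r\xi)\varphi(t)=\zeta\varphi(t)-rc\varepsilon\xi.$$

The noise $(\zeta-r\xi)\varphi$ is independent of $X$, and the choice of $c$ ensures both moment bounds. So the law $P$ of $(X,Y)$ lies in $\mathcal P_\to$. By symmetry, the law $Q$ of

$$(X',Y')=(\xi\varphi-rc\varepsilon\zeta,\ \zeta\varphi)$$

lies in $\mathcal P_\leftarrow$. The two laws are $\varepsilon$-close, and

$$\Delta(P)\ge\mathrm{Cov}(X(1),Y(1))=c^2(1-\varepsilon)\frac{L}{\log(1/\varepsilon)}.$$

This proves (a).

**Sample size.** Given $(\xi,\zeta)$, the recordings of one sample under $P$ and $Q$ are Gaussian vectors with covariance $s^2I$. Their means have squared distance $N(rc\varepsilon)^2(\xi^2+\zeta^2)$. By convexity and additivity, the Kullback–Leibler divergence between the two experiments is at most $nN\varepsilon^2/s^2$.

Error probabilities of at most $1/4$ require total variation distance at least $1/2$. By Pinsker's inequality, the divergence must then be at least $1/2$, so $nN\ge s^2/(2\varepsilon^2)$. By (a), $\log(1/\varepsilon)=(1+o(1))L/\Delta(P)$ for this family, which proves (b). ∎
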